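# Probabilistic Atlas Estimation up to the Boundary of the Simplex: Convergence and Collapse of the SAEM-MCMC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic atlas describes a population of images by tissue probability maps and by the covariance of random deformations. Xu, Thirion and Allassonnière estimate it with the SAEM-MCMC algorithm. Their convergence theorem assumes a bound on the critical values of the posterior. It also leaves out templates with zero entries, where the sampler may be reducible. We prove that the bound always holds, and that for some data every maximizer has a zero entry. We then prove almost sure convergence to the Karush–Kuhn–Tucker set on the closed simplex. We assume a wide prior on the tissue means, an exact maximization step, a nondegenerate initial value, and nonincreasing steps with divergent sum and polynomial decay. Reprojection is kept only for the deformations. The result holds for all such steps if a suitable vanishing pseudo-count is added. Without pseudo-count it holds for steps $\kappa/m$ with $\kappa\le 1/N$, where $N$ is the number of voxels, and the limit is a single point. With one more Metropolis move per image and non-coplanar control points, the range becomes $\kappa\le1$. This last range is sharp: for $\kappa>1$, or for steps $m^{-a}$ with $a<1$, the algorithm without pseudo-count assigns one tissue to every voxel forever with positive probability, and convergence to the critical set can fail.

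**Keywords:** probabilistic atlas, stochastic approximation EM, Metropolis-within-Gibbs sampler, boundary maximum, entropy dissipation, Pólya urn

## 1. Introduction

A probabilistic template gives, at each location, the probability of each tissue type. Xu, Thirion and Allassonnière [1] learn such a template together with the law of the deformations that carry it to the subjects. Neither the deformations nor the segmentations are observed. They are simulated inside a stochastic approximation EM algorithm coupled with a Markov chain (SAEM-MCMC).

Theorem 3 of [1] states that this algorithm, with reprojections, approaches the critical set of the posterior. It leaves two difficulties. First, the critical set is assumed to lie in a level set of the Lyapunov function, and this is not verified. Second, all tissue probabilities must be positive, although a good template is expected to exclude some tissues at some locations. The posterior does not vanish at such templates, but the sampler degenerates there. With a binary template, the classes are determined by the deformation, and every deformation move that would change a class is rejected.

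Several convergence theories are close to this problem. In [2], SAEM is analysed with exact simulation, and in [3] with a uniformly ergodic chain. In [4] and [5], reprojections allow unbounded missing data, and [6] allows subgeometric ergodicity. However, these results work on compact subsets of an open parameter set, with ergodicity bounds that are uniform on those subsets. In [7], the bounds may deteriorate near the boundary, but the purpose is to show that the iterates keep away from it. In [8], the Łojasiewicz inequality gives convergence to a single point under Markovian noise. This requires a solution of the Poisson equation that is regular near the limit. None of these results covers a limit at which the sampler is reducible.

In this paper we work on the closed simplex. We prove that the posterior has finitely many stationary values, which removes the unverified assumption of [1]. We then prove convergence to the Karush–Kuhn–Tucker (KKT) set, under a wide prior on the means and with reprojection of the deformation variables only. This needs either a vanishing pseudo-count or sufficiently small steps. In the second case we also obtain a single limit and the decay exponent of every template entry. Some such condition is necessary: for the usual steps $m^{-a}$, $1/2<a<1$, the unregularized algorithm can fail to approach the critical set.

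Our main tool replaces the Poisson equation by an entropy estimate for the joint law of the statistic and the chain. It only needs a relaxation time of order $\Delta_m^{-1+\delta}$ for some $\delta>0$, where $\Delta_m$ is the step size. A related entropy bound, for the stationary law of a self-interacting diffusion under a uniform logarithmic Sobolev inequality, is Proposition 7 of [9]. The collapse is a form of monopoly in time-dependent Pólya urns [10, 11]. Our bound on the deformations adapts the boundedness of successive projections on hyperplanes [12].

Sections 2 and 3 present the model and the estimator. Section 4 gives the algorithm and the convergence results, and Section 5 discusses their limits. The theorems are proved in the appendices.

## 2. The Observation Model

### 2.1. Statistical Model

We use the model of [1]. There are $n$ images $y_i=(y_i^j)_j$, observed at $N$ distinct points $x_j\in\mathbb R^3$ with $nN\ge2$, and $K\ge2$ tissue classes. A vector $\beta\in\mathbb R^d$, $d=3k_g$, defines the displacement
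$$v_\beta(x)=\sum_{a=1}^{k_g}K_g(x,o_a)\,\beta(a),$$
where $K_g$ is a radial Gaussian kernel and the $o_a$ are the geometric control points. The template has distinct control points $p_1,\dots,p_{k_p}$. Let $\ell_j(\beta)$ be the index of the one nearest to $x_j-v_\beta(x_j)$. We call it the *cell* of voxel $j$.

Cell $l$ carries a probability vector $\alpha^l=(\alpha^l_k)_k$. With $f_k$ the density of $\mathcal N(\mu_k,\sigma_k^2)$, the model is
$$\beta_i\sim\mathcal N(0,\Gamma),\qquad \mathbb P(c_i^j=k\mid\beta_i)=\alpha_k^{\ell_j(\beta_i)},\qquad y_i^j\mid c_i^j=k\ \sim f_k .$$
The images are independent, and so are the voxels of an image given $\beta_i$.

The set of $\beta$ for which $x_j-v_\beta(x_j)$ is equidistant from two given template points is a hyperplane, called a *wall* of voxel $j$. The walls cut $\mathbb R^d$ into finitely many open convex *chambers*, on which every $\ell_j$ is constant. Since $\beta\mapsto v_\beta(x_j)$ is onto, $\ell_j$ takes every value on some chamber.

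### 2.2. Parameters and likelihood

Write $\theta=(\alpha,\xi)$ with $\xi=(\mu,\sigma^2,\Gamma)$. In the parameter set $\bar\Theta$, each $\alpha^l$ lies in the closed simplex, $\mu_k\in\mathbb R$, $\sigma_k^2>0$, and $\Gamma$ is positive definite. The set $\Theta$ of [1] is the part where all $\alpha_k^l>0$. Summing over the chambers $\mathcal D$, the likelihood is
$$\mathrm{Lik}(\theta)=\prod_{i=1}^n\sum_{\mathcal D}\mathcal N(0,\Gamma)(\mathcal D)\prod_{j=1}^N\sum_{k=1}^K\alpha_k^{\ell_j(\mathcal D)}f_k(y_i^j).\tag{2.1}$$
It is polynomial in $\alpha$ and real analytic in $\xi$. We denote by $\pi_\theta$ the conditional law of the missing data $z=(\beta_i,c_i)_i$ given $y$.

### 2.3. Bayesian Model

With the priors of [1], the log-posterior is, up to a constant,
$$\mathfrak l(\theta)=\log\mathrm{Lik}(\theta)-\frac{a_g}2\big(\log|\Gamma|+\operatorname{tr}(\Gamma^{-1}\Gamma^0)\big)-\sum_k\Big[\frac{a_p}2\Big(\log\sigma_k^2+\frac{\sigma_0^2}{\sigma_k^2}\Big)+\frac{(\mu_k-m_\mu)^2}{2\sigma_\mu^2}\Big].$$
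Here $a_g,a_p,\sigma_0,\sigma_\mu>0$ and $\Gamma^0$ is positive definite. The prior on the means is meant to be non-informative. For the algorithm we quantify this as follows.

**(H1)** $\max_{i,j}|y_i^j-m_\mu|^2<2a_p\sigma_\mu^2$.

## 3. Estimation

Differentiating (2.1) gives
$$g_{kl}(\theta):=\frac{\partial\mathfrak l}{\partial\alpha_k^l}=\sum_{i,j}\pi_\theta\big(\ell_j(\beta_i)=l\big)\frac{f_k(y_i^j)}{\sum_{k'}\alpha^l_{k'}f_{k'}(y_i^j)}.\tag{3.1}$$
The quantity $g_l=\sum_k\alpha_k^lg_{kl}$ is the expected number of voxels in cell $l$, and it is positive. Set
$$G(\theta)^2=|\nabla_\xi\mathfrak l|^2+\sum_{k,l}\alpha_k^l(g_{kl}-g_l)^2 .$$

**Definition 1.** A point of $\bar\Theta$ is *stationary* if $G=0$. It is a *KKT point* if $\nabla_\xi\mathfrak l=0$ and $g_{kl}\le g_l$ for all $k,l$. The set of KKT points is $\Theta_{\rm KKT}$.

Local maxima are KKT points, and KKT points are stationary. In $\Theta$ both notions reduce to that of a critical point. On the boundary, the KKT condition also says that introducing an absent tissue cannot improve the posterior to first order.

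**Theorem 1 (Maxima and stationary values).**

1. The function $\mathfrak l$ attains its maximum on $\bar\Theta$.
2. It takes finitely many values on the stationary set. This set and $\Theta_{\rm KKT}$ are compact.
3. There are data and hyper-parameters satisfying (H1) for which no maximizer belongs to $\Theta$.

**Remark 1.** By the third statement, the existence result [1, Theorem 1] requires the closed simplex.

## 4. Estimation Algorithm using Stochastic Approximation Expectation-Maximization

We assume (H1) throughout this section.

### 4.1. Model factorization

The sufficient statistic $S(z)=(\tau,\Sigma,u)$ is given by
$$\tau_k=\sum_{i,j}\mathbb 1_{c_i^j=k}\big(1,y_i^j,(y_i^j)^2\big),\qquad \Sigma=\sum_i\beta_i\beta_i^T,\qquad u_{kl}=\sum_{i,j}\mathbb 1_{c_i^j=k,\ \ell_j(\beta_i)=l}.$$
We also write $S_{kl}(z)$ for the last quantity, and we put $u_l=\sum_ku_{kl}$.

Choose a nondegenerate compact interval $I$ containing the data, on which $|y-m_\mu|^2<2a_p\sigma_\mu^2$. Let $\mathcal C$ be the set of moment vectors $(\tau^0,\tau^1,\tau^2)$ of nonnegative measures on $I$ with mass at most $nN$. The statistic space is the convex set
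$$\mathcal S=\mathcal C^K\times\{\Sigma\succeq0\}\times\{u\in[0,nN+1]^{Kk_p}:\ u_l>0\text{ for all }l\}.$$
It has nonempty interior, and it allows $u_{kl}=0$.

Put $V_k(\mu)=\tau_k^2-2\mu\tau_k^1+\mu^2\tau_k^0+a_p\sigma_0^2$. Up to a constant, the complete log-posterior is $L(\theta,S(z))$, where
$$\begin{aligned}L(\theta,s)={}&\sum_{k,l}u_{kl}\log\alpha_k^l-\frac{n+a_g}2\log|\Gamma|-\frac12\operatorname{tr}\big(\Gamma^{-1}(\Sigma+a_g\Gamma^0)\big)\\&-\sum_k\Big[\frac{\tau_k^0+a_p}2\log\sigma_k^2+\frac{V_k(\mu_k)}{2\sigma_k^2}+\frac{(\mu_k-m_\mu)^2}{2\sigma_\mu^2}\Big]\end{aligned}$$
is affine in $s$.

**Lemma 1.** For $s\in\mathcal S$, the function $L(\cdot,s)$ has a unique maximizer $\hat\theta(s)$, at which its Hessian in $\xi$ is negative definite. The map $\hat\theta$ extends smoothly near each point of $\mathcal S$, and
$$\hat\alpha_k^l=\frac{u_{kl}}{u_l},\qquad\hat\Gamma=\frac{\Sigma+a_g\Gamma^0}{n+a_g},\qquad\hat\sigma_k^2=\frac{V_k(\hat\mu_k)}{\tau_k^0+a_p}.$$
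The pair $(\hat\mu_k,\hat\sigma_k^2)$ is a continuous function of $\tau_k$ on the compact set $\mathcal C$.

*Proof.* Only $\mu_k$ needs an argument. After maximization in $\sigma_k^2$, we must minimize the coercive function
$$\frac{\tau_k^0+a_p}2\log V_k(\mu)+\frac{(\mu-m_\mu)^2}{2\sigma_\mu^2}.$$
It is quadratic if $\tau_k^0=0$. Otherwise put $\bar y=\tau_k^1/\tau_k^0\in I$ and $x=\mu-\bar y$, so that $V_k=v+\tau_k^0x^2$ with $v>0$. At a critical point,
$$(\tau_k^0+a_p)\frac{\tau_k^0x^2}{v+\tau_k^0x^2}=\frac{x(m_\mu-\bar y-x)}{\sigma_\mu^2}\le\frac{(m_\mu-\bar y)^2}{4\sigma_\mu^2}<\frac{a_p}2 .$$
All critical points therefore lie in the interval $\tau_k^0x^2<v$, where $\log V_k$ is convex. There is thus exactly one, and it is nondegenerate. The implicit function theorem gives smoothness. ∎

**Remark 2.** The formulas printed in [1, (4.4)] omit the prior on the means and use other normalizations. We use the exact maximizer, which the Lyapunov argument of [1] also presupposes.

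### 4.2. Estimation Algorithm

An initial value is *admissible* if $s_0\in\mathcal S$, all its entries $u_{kl}$ are positive, and no initial deformation lies on a wall. Almost surely, no later deformation lies on a wall either. Set $\theta_0=\hat\theta(s_0)$. Iteration $m\ge0$ has four steps.

**Step 1: Simulation.** For each image, perform the following *sweep* of Metropolis–Hastings moves with target $\pi_{\theta_m}$. First update each coordinate of $\beta_i$, proposing from its conditional law under $\mathcal N(0,\Gamma)$. A proposal $\beta'$ is accepted with probability
$$1\wedge\prod_j\frac{\alpha_{c_i^j}^{\ell_j(\beta')}}{\alpha_{c_i^j}^{\ell_j(\beta_i)}}.\tag{4.1}$$
Then update each $c_i^j$, proposing $k\sim\alpha^{\ell_j(\beta_i)}$ and accepting with probability $1\wedge f_k(y_i^j)/f_{c_i^j}(y_i^j)$. Call the result $z_{m+1}$.

This is the sampler of [1], which we call *basic*. The *enriched* sampler begins each sweep with one more move, which proposes $\beta'\sim\mathcal N(0,\Gamma)$ and accepts it with probability (4.1). Whenever we use it, we assume that the points $o_a$ are not coplanar. We set
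$$r=N\ \text{ for the basic sampler},\qquad r=1\ \text{ for the enriched sampler}.$$

**Step 2: Stochastic approximation.** Let $\mathbf e$ have all $u$-coordinates equal to 1 and all other coordinates equal to 0. With a pseudo-count $\eta_m\in[0,1]$, set
$$s_{m+1}=s_m+\Delta_m\big(S(z_{m+1})+\eta_m\mathbf e-s_m\big).$$
The algorithm of [1] has $\eta_m=0$.

**Step 3: Reprojection.** Fix a sequence of finite thresholds increasing to infinity. If $\operatorname{tr}\Sigma_{m+1}$ exceeds the current threshold, return $\Sigma$ and the deformations to their initial values and pass to the next threshold. The classes and the statistics $\tau,u$ are kept.

**Step 4: Maximization.** Set $\theta_{m+1}=\hat\theta(s_{m+1})$.

### 4.3. Convergence analysis

Let $\bar S(\theta)=\pi_\theta(S)$. The mean field and the Lyapunov function are
$$h(s)=\bar S(\hat\theta(s))-s,\qquad w(s)=-\mathfrak l(\hat\theta(s)).$$
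The critical set $\mathcal L$ of [1] consists of the $s$ with positive $u$ and $\langle\nabla w,h\rangle=0$. By Lemma 2 below, $\hat\theta(\mathcal L)\subset\Theta_{\rm KKT}$. Theorem 1 therefore shows that the assumption $\mathcal L\subset\{w<M_0\}$ of [1] always holds for some $M_0$.

**(H2)** The sequence $\Delta_m\in(0,1)$ is nonincreasing, $\sum\Delta_m=\infty$, and $\Delta_m=O(m^{-a_0})$ for some $a_0>0$.

Every sequence in $(0,1)$ allowed in [1] is nonincreasing and square summable, so it satisfies (H2) with $a_0=1/2$. Let $P_m=\prod_{t<m}(1-\Delta_t)$. We consider two regimes.

**(A)** $\eta_m=0$ and $\Delta_m=O(P_m^{\,r})$.

**(B)** $\eta_m=\Delta_m^{\,b}$ with $0<b<1/r$.

**Theorem 2 (Convergence up to the boundary).** Assume (H1), (H2), and (A) or (B). From any admissible initial value, the following hold almost surely.

1. There are finitely many reprojections, and $(s_m)$ stays in a compact subset of $\mathcal S$.
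2. The sequence $\mathfrak l(\theta_m)$ converges, $h(s_m)\to0$, and $\operatorname{dist}(\theta_m,\Theta_{\rm KKT})\to0$.
3. If $\Delta_m=O(P_m^\gamma)$ for some $\gamma>0$, then $\theta_m$ converges to a point $\theta_\infty\in\Theta_{\rm KKT}$. This condition holds in regime (A), and for all steps of the form $\kappa/(m+m_*)$.
4. In regime (A), for all $k$ and $l$,
$$\frac{\log\alpha^l_{k,m}}{\log P_m}\longrightarrow1-\frac{g_{kl}(\theta_\infty)}{g_l(\theta_\infty)}.$$

If Step 3 is omitted, the same conclusions hold almost surely on the event $\liminf_m\|\Gamma_m\|<\infty$.

For the converse, let $f^0$ be the density of $\mathcal N(m_\mu,\sigma_0^2)$. Let $f^*$ be the density that Step 4 gives to a class containing all the voxels.

**Theorem 3 (Collapse).** Assume (H1), (H2), $\eta_m=0$, and $\liminf m^{-\gamma}\Delta_m/P_m>0$ for some $\gamma>0$. Take either sampler, with or without Step 3, and any admissible initial value. With positive probability, every voxel has class 1 in $z_m$ for all $m\ge1$. Suppose also that
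$$\min_{i,j}y_i^j>m_\mu\qquad\text{and}\qquad\sum_{i,j}\frac{f^0(y_i^j)}{f^*(y_i^j)}>nN.\tag{4.2}$$
Then, on this event, $\liminf\operatorname{dist}(\theta_m,\Theta_{\rm KKT})>0$ and $\liminf\operatorname{dist}(s_m,\mathcal L)>0$. For large $\sigma_\mu$, conditions (H1) and (4.2) hold on a nonempty open set of data.

For $\Delta_m=\kappa/(m+m_*)$ we have $P_m\asymp m^{-\kappa}$. For more slowly decreasing power steps, $P_m$ decays faster than any power of $m$. The two theorems therefore give the following.

**Corollary 1 (Step-size threshold).** Let $\eta_m=0$ and $\Delta_m=\kappa(m+m_*)^{-a}<1$, with $0<a\le1$. Say that the algorithm *converges* if $\operatorname{dist}(\theta_m,\Theta_{\rm KKT})\to0$ almost surely for all data and hyper-parameters satisfying (H1) and all admissible initial values.

* With the enriched sampler, it converges if and only if $a=1$ and $\kappa\le1$.
* With the basic sampler, this condition is necessary, and $a=1$, $\kappa\le1/N$ is sufficient.

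**Remark 3.** Exponents $1/2<a<1$ are allowed in [1, Theorem 3]. Its conclusion therefore fails if reprojection is triggered only by large values, as in Step 3. Its proof needs level sets of $w$ that are compact in the set where all $u_{kl}>0$, whereas $w$ stays bounded as a template entry tends to zero. One could instead restart the algorithm whenever it leaves growing compact subsets of that set, as in [5]. A run would then either restart infinitely often or stay away from the boundary. It could not converge to the maximizers of Theorem 1(3).

## 5. Conclusion and discussion

Under a wide prior on the means, convergence of the atlas estimate needs no assumption on the critical set, and the limiting template may have zero entries. What matters is how fast the algorithm forgets a tissue that it has not recently simulated. A vanishing pseudo-count controls this for all steps satisfying (H2), without changing the sampler or the target. Without it, the power steps that work for the enriched sampler are exactly $\kappa/m$ with $\kappa\le1$.

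We have not settled the range $1/N<\kappa\le1$ for the basic sampler. Nor have we excluded $\|\Gamma_m\|\to\infty$ when Step 3 is omitted, or shown that the limits are local maxima. The results are asymptotic and their constants depend on the image size. In particular, we make no claim that the additional move helps in a short run.

## A. Proof of Theorem 1

**Existence.** We have $\mathrm{Lik}(\theta)\le\prod_k\max(1,\sigma_k^{-nN})$. Multiplying by the priors bounds $e^{\mathfrak l}$ by a product of bounded functions of $\mu_k$, of $\sigma_k^2$ and of $\Gamma$. Each factor tends to zero when its variable leaves the compact subsets of its domain. The superlevel sets of the continuous function $\mathfrak l$ are thus compact in $\bar\Theta$.

**Stationary values.** Write $\alpha_k^l=(\upsilon_k^l)^2$, with each $\upsilon^l$ on the unit sphere. Then $\mathfrak l$ becomes an analytic function on a manifold without boundary, and its squared gradient is
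$$|\nabla_\xi\mathfrak l|^2+4\sum_{k,l}\alpha_k^l(g_{kl}-g_l)^2\ \in\ [G^2,4G^2].\tag{A.1}$$

By [13], the Pfaffian closure of the real field is o-minimal and defines $\exp$. Moreover, a smooth function on a connected definable open set is definable there as soon as its gradient is, because its graph is a Rolle leaf.

We claim that for every convex polyhedron $\mathcal D\subset\mathbb R^d$ with nonempty interior, the function $F(x,\Gamma)=\mathcal N(x,\Gamma)(\mathcal D)$ is definable. We use induction on $d$, the case $d=0$ being trivial. By the divergence theorem, $\nabla_xF$ is a linear combination of the integrals of the Gaussian density over the facets. The restriction of this density to a hyperplane is a definable factor times a $(d-1)$-dimensional Gaussian density, whose parameters are rational in $(x,\Gamma)$. So $\nabla_xF$ is definable. So is $\nabla_\Gamma F=\frac12\nabla_x^2F$, and the claim follows.

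By (2.1), $\mathfrak l$ is definable. Its critical set on the manifold is then a finite union of connected $C^1$ cells [14], and $\mathfrak l$ is constant on each. Hence there are finitely many stationary values. The stationary and KKT sets are closed subsets of a superlevel set, so they are compact.

**A boundary maximum.** Take $n=1$, $K=N=k_p=2$, $p_j=x_j$, and $y=(-Y,Y)$ with $Y^2>e^{a_p}\sigma_0^2$. Take $m_\mu=0$, $\sigma_\mu^2=Y^2/a_p$ and $\Gamma^0=\varepsilon\,\mathrm{Id}$. Then (H1) holds. Scale the prior density so that its maximum is 1.

At a maximizer, $\nabla_\xi\mathfrak l=0$. Thus $\mu_k$ is a weighted mean of $\pm Y$ and $0$, and $\sigma_k^2$ is a weighted mean of $(\pm Y-\mu_k)^2$ and $\sigma_0^2$, the last with weight at least $a_p/(a_p+2)$. These parameters lie in a compact set independent of $\varepsilon$. For such parameters the likelihood lies between two positive constants, whatever $\Gamma$ is. Comparison with $\Gamma=\Gamma^0$ gives $\Gamma=O(\varepsilon)$ at a maximizer. Hence, as $\varepsilon\to0$, the prior and posterior probabilities of $\{\ell_1=1,\ell_2=2\}$ tend to 1.

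Suppose there are maximizers in $\Theta$ along a sequence $\varepsilon\to0$. They satisfy $g_{1l}=g_{2l}$, so by (3.1), $f_1(\pm Y)=f_2(\pm Y)$ at any limit point. The upper limit of the maximal posterior is then at most
$$\sup_{\mu_1,\sigma_1}f_1(-Y)f_1(Y)=\frac1{2\pi eY^2}.$$
But the choice $\mu=(-Y,Y)$, $\sigma_k=\sigma_0$, $\alpha^1_1=\alpha^2_2=1$, $\Gamma=\Gamma^0$ gives the larger limit $e^{-a_p}/(2\pi\sigma_0^2)$. This is a contradiction. ∎

## B. Proof of Theorem 2

Most estimates concern statistics with $\operatorname{tr}\Sigma\le\rho$, for a fixed $\rho>0$. Positive constants $c,C$ may depend on $\rho$ and on the inputs of the algorithm, but not on the iteration or on the current template. Almost sure statements are obtained for all $\rho$ at once by taking integer values. We write $\alpha_{\min}=\min_{k,l}\alpha_k^l$, and $|\beta|$ for the norm of the vector of all deformations.

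For $q=1,2,4,\dots$, *stage $q$* is the set of iterations $t$ with $1/(2q)<\Delta_t\le1/q$. By (H2), it is an interval contained in $[0,Cq^{1/a_0}]$.

### B.1. The mean field

By Lemma 1, all $f_k(y_i^j)$ lie between two positive constants on $\hat\theta(\mathcal S)$. The same then holds for the likelihood, and for the posterior density of the deformations with respect to their prior. Consequently, uniformly on $\mathcal S$,
$$g_{kl}\le C_0,\qquad\pi_{\hat\theta(s)}(|\beta|^2)\le C_0(1+\operatorname{tr}\Sigma),\qquad w(s)=\frac{a_g}2\log|\hat\Gamma(s)|+O(1).\tag{B.1}$$
Since $\hat\Gamma$ is bounded below, $w$ is bounded on a set if and only if $\operatorname{tr}\Sigma$ is. Also, $g_l\ge c$ when $\operatorname{tr}\Sigma\le\rho$.

The field $h$ is Lipschitz on compact subsets of $\mathcal S$. By convexity and (B.1), the solutions of $\dot s=h(s)$ starting in a compact subset of $\mathcal S$ stay in another such subset for bounded times.

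**Lemma 2.** On compact subsets of $\mathcal S$, along this flow and with $\theta=\hat\theta(s)$,
$$cG^2\le-\dot w\le CG^2,\qquad|\dot\theta|\le CG.$$

*Proof.* Since $\pi_\theta(S_{kl})=\alpha_k^lg_{kl}$, we have $\dot\alpha_k^l=\alpha_k^l(g_{kl}-g_l)/u_l$. Differentiate $\nabla_\xi L(\hat\theta(s),s)=0$ and use Fisher's identity $\nabla_\xi L(\theta,\bar S(\theta))=\nabla_\xi\mathfrak l$. This gives $\dot\xi=H^{-1}\nabla_\xi\mathfrak l$, where $H=-\nabla_\xi^2L$ is positive definite. Hence
$$-\dot w=\nabla_\xi\mathfrak l^TH^{-1}\nabla_\xi\mathfrak l+\sum_{k,l}u_l^{-1}\alpha_k^l(g_{kl}-g_l)^2 .\qquad∎$$

### B.2. A lower bound on the template

**Lemma 3.** There is a deterministic $\delta\in(0,1)$ such that almost surely, for all large $q$, throughout stage $q$,
$$\min_{k,l}u_{kl}\ge q^{-2},\qquad\alpha_{\min}^{\,r}\ge q^{\delta-1}.$$

*Proof.* In regime (B), induction gives $u_{kl,m}\ge c\eta_m$. This suffices because $br<1$ and $u_l$ is bounded.

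In regime (A), $u_{kl,m}\ge cP_m\ge c\Delta_m$, which gives the first bound. Put $U_m=u_m/P_m$. Then
$$U_{kl,m+1}=U_{kl,m}+\omega_mS_{kl}(z_{m+1}),\qquad\omega_m=\Delta_m/P_{m+1},\tag{B.2}$$
and $(\omega_m)$ is bounded. Condition on the past and on the deformations simulated at iteration $m$. If cell $l$ is empty, $U_{kl}$ and $U_l$ do not change. Otherwise $U_l$ grows by at most $nN\omega_m$, and a given voxel of the cell receives class $k$ with probability at least $cU_{kl}/U_l$. Since $U_{kl}\ge u_{kl,0}>0$, the conditional mean of the new value of $1/U_{kl}$ is at most
$$\frac1{U_{kl}}\Big(1-c\frac{U_{kl}}{U_l}\frac{\omega_m}{U_{kl}+\omega_m}\Big)\le\frac1{U_{kl}}\Big(1-c_1\frac{\omega_m}{U_l}\Big)$$
for a constant $c_1\in(0,1)$.

Let $\gamma=c_1/(nN)$. The quantity $U_l^\gamma$ is multiplied by at most $1+c_1\omega_m/U_l$. Hence $U_l^\gamma/U_{kl}$ is a nonnegative supermartingale, and it is almost surely bounded. So $1/\alpha_{k,m}^l=O(U_{l,m}^{1-\gamma})=O(P_m^{\gamma-1})$. By (A), $\alpha_{\min}^{-r}=O(\Delta_m^{\gamma-1})$. Take $\delta=\gamma/2$. ∎

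### B.3. A bound on the deformations

The acceptance probabilities have no uniform lower bound. We therefore use an estimate that holds for every pattern of acceptances.

**Lemma 4.** Let $R$ range over a compact set of positive definite matrices. Consider a sequence in $\mathbb R^d$ starting at $x_0$, in which each step changes one coordinate $p$ and ends at a point with $|(Rx)_p|\le A$. Then all its points have norm at most $C(|x_0|+A)$.

*Proof.* Let $E(x)=x^TRx$. For a set $J$ of coordinates, let $E_J(x)=(Rx)_J^TR_{JJ}^{-1}(Rx)_J$. Changing coordinates in $J$ does not change $E-E_J$. We prove by induction on $k$ that a run using at most $k$ coordinates raises $E$ by at most $C_kA^2$. The case $k=0$ is trivial, and the case $k=d$ gives the lemma.

Assume the claim for $k-1$. If a run from $x$ to $x'$ uses a set $J'$ of fewer than $k$ coordinates, then $E_{J'}(x')\le E_{J'}(x)+CA^2$. Since $x'-x$ is supported in $J'$,
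$$|x'-x|\le C\big(|(Rx)_{J'}|+A\big).\tag{B.3}$$

Now let a run use a set $J$ of $k$ coordinates. Cut it successively into shortest pieces that use all of $J$, and a remainder that does not. In a piece starting at $x$, list the coordinates $p_1,\dots,p_k$ in order of first use. Let $\varsigma_i$ be the value of $|(R\,\cdot)_{p_i}|$ just before that first use. By (B.3),
$$|(Rx)_{p_i}|\le\varsigma_i+C\Big(\sum_{i'<i}|(Rx)_{p_{i'}}|+A\Big),$$
so $E_J(x)\le C(\sum_i\varsigma_i^2+A^2)$.

The first use of $p_i$ changes $E$ by at most $(A^2-\varsigma_i^2)/R_{p_ip_i}$. The runs between first uses involve fewer than $k$ coordinates. The piece therefore ends at a point $x'$ with
$$E_J(x')\le(1-c)E_J(x)+CA^2,\qquad 0<c<1.$$
Iterating, the complete pieces together raise $E$ by at most $CA^2/c$. The remainder adds at most $C_{k-1}A^2$. ∎

**Lemma 5.** Almost surely, for all large $m$ with $\operatorname{tr}\Sigma_m\le\rho$, we have $|\beta|\le C\log m$ before and after the sweep of iteration $m$.

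*Proof.* Generate the deformation proposals from standard normal variables. Almost surely, for large $m$, all those used up to iteration $m$ are at most $\log m$ in absolute value.

Go back from $m$ to the first index $m'$ at which either $\sum_{m'\le t<m}\Delta_t\ge1$ or the state has just been reprojected. On this interval, products of the factors $1-\Delta_t$ exceed $e^{-3}$. Therefore $\operatorname{tr}\Sigma_t\le e^3\rho$ for $m'\le t\le m$, and $\sum_{m'\le t<m}\Delta_t|\beta_{t+1}|^2\le e^3\rho$. This has two consequences. First, $|\beta_{t_0}|\le C$ for some $t_0\in[m',m]$. Second, the matrices $R_t=\Gamma_t^{-1}$ stay in a compact set of positive definite matrices and have total variation at most $C$.

Given $\varepsilon_0>0$, cut $[t_0,m]$ into at most $1+C/\varepsilon_0$ intervals, on each of which $\|R_t-R\|\le\varepsilon_0$ for a fixed $R$. Let $X$ be the maximum of $|\beta|$ over all moves of one such interval. An accepted move of coordinate $p$ ends with $|(R\beta_i)_p|\le C\log m+\varepsilon_0X$. An accepted additional move ends with $|\beta_i|\le C\log m$. Lemma 4, applied between accepted additional moves, gives
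$$X\le C_1\big(|\beta_{\rm start}|+\log m+\varepsilon_0X\big),$$
where $C_1$ does not depend on $\varepsilon_0$. Take $\varepsilon_0=1/(2C_1)$ and iterate over the boundedly many intervals. ∎

### B.4. Two inequalities for the sampler

Fix $\theta=\hat\theta(s)$ with $\operatorname{tr}\Sigma\le\rho$ and $\alpha_{\min}>0$, and write $\pi=\pi_\theta$. Each elementary move $\Pi_i$ is reversible, with Dirichlet form $\mathcal E_i(\phi)=\langle\phi,(\mathrm{Id}-\Pi_i)\phi\rangle_\pi$. Let $\mathcal E$ be the sum of these forms over all the moves of Step 1. To control rare classes we use the weight
$$W(z)=\sum_{i,j}1\big/\alpha^{\ell_j(\beta_i)}_{c_i^j}\ \ge1 .$$

**Lemma 6.** We have $\pi(W)\le C$, and for all $\phi\in L^2(\pi)$,
$$\pi\big(W(\phi-\pi\phi)^2\big)\le C\alpha_{\min}^{-r}\,\mathcal E(\phi).$$

*Proof.* We first prove the inequality without $W$. By tensorization of the variance, one image is enough. Replacing all $f_k$ by 1 changes variances and Dirichlet forms by bounded factors. So we may assume that $\beta\sim\mathcal N(0,\Gamma)$ and that the class vector $\mathbf c$ has the conditional law $A_\beta=\bigotimes_j\alpha^{\ell_j(\beta)}$.

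Let $\bar\phi(\beta)$ and $V(\beta)$ be the conditional mean and variance of $\phi$. The class moves are now exact resamplings, so the Efron–Stein inequality gives $\mathbb EV\le\mathcal E(\phi)$. Define the overlap
$$\mathrm O(\beta,\beta')=\sum_{\mathbf c}A_\beta(\mathbf c)\wedge A_{\beta'}(\mathbf c)\ \ge\ \alpha_{\min}^{\#\{j:\ \ell_j(\beta)\ne\ell_j(\beta')\}}.$$
Inserting $\phi(\beta,\mathbf c)$ and $\phi(\beta',\mathbf c)$, we get
$$\mathrm O(\beta,\beta')\big(\bar\phi(\beta)-\bar\phi(\beta')\big)^2\le3\sum_{\mathbf c}(A_\beta\wedge A_{\beta'})(\mathbf c)\big(\phi(\beta,\mathbf c)-\phi(\beta',\mathbf c)\big)^2+3V(\beta)+3V(\beta').$$
Let $\beta'$ be the proposal of a deformation move from $\beta$. The mean of the sum on the right is twice the Dirichlet form of that move. Hence
$$\mathbb E\big[\mathrm O(\beta,\beta')(\bar\phi(\beta)-\bar\phi(\beta'))^2\big]\le C\mathcal E(\phi).\tag{B.4}$$

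For the basic sampler we use $\mathrm O\ge\alpha_{\min}^N$ and the spectral gap of the Gaussian Gibbs sampler [15]:
$$\operatorname{Var}\bar\phi\le\lambda^{-1}\sum_p\mathbb E\operatorname{Var}(\bar\phi\mid\beta^{-p}).$$
Here $\lambda$ is the least eigenvalue of the matrix $(R_{pp'}/\sqrt{R_{pp}R_{p'p'}})$, with $R=\Gamma^{-1}$. Since $\lambda\ge c$, (B.4) gives $\operatorname{Var}\bar\phi\le C\alpha_{\min}^{-N}\mathcal E(\phi)$.

For the enriched sampler, note that a wall of voxel $j$ has normal $(K_g(x_j,o_a))_a\otimes(p_l-p_{l'})$. For $j\ne j'$, the function $\log K_g(x_j,\cdot)-\log K_g(x_{j'},\cdot)$ is affine and nonconstant. It is therefore not constant on the non-coplanar points $o_a$, and different voxels share no wall. So $\mathrm O\ge\alpha_{\min}$ between two chambers that are equal or have a common facet.

Apply (B.4) to the additional move, and recall that each chamber has Gaussian mass at least $c$. For independent Gaussian points conditioned to lie in two such chambers, the mean square difference of $\bar\phi$ is at most $C\mathcal E(\phi)/\alpha_{\min}$. Any two chambers are joined by a chain of adjacent ones. The triangle inequality along these chains gives $\operatorname{Var}\bar\phi\le C\mathcal E(\phi)/\alpha_{\min}$.

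In both cases, $\operatorname{Var}\phi=\mathbb EV+\operatorname{Var}\bar\phi$ gives the unweighted inequality.

We return to the true $\pi$. Let $\psi=\phi-\pi\phi$, let $W_{ij}$ be one term of $W$, and let $\mathbb E_{ij}$ be the conditional expectation given all variables but $c_i^j$. We have $\mathbb E_{ij}W_{ij}\le C$, which gives $\pi(W)\le C$. We also have $\|\psi-\mathbb E_{ij}\psi\|^2\le C\mathcal E(\phi)$. Therefore
$$\pi(W_{ij}\psi^2)\le2\alpha_{\min}^{-1}\|\psi-\mathbb E_{ij}\psi\|^2+C\|\mathbb E_{ij}\psi\|^2\le C\alpha_{\min}^{-r}\mathcal E(\phi).\qquad∎$$

**Lemma 7.** Let $D\ge0$ be bounded, and suppose that Step 1 maps the measure $D\pi$ to $D'\pi$. Then
$$\mathcal E(\sqrt{D'})\le C\big(\pi(D\log D)-\pi(D'\log D')\big).$$

*Proof.* Given the variables that it leaves fixed, each move is an independence sampler. It is therefore a positive operator, by the following known argument (see [16]). If $\omega$ is the ratio of target to proposal, the accepted transitions have density $\omega(z)\wedge\omega(z')=\int_0^\infty\mathbb 1_{\omega(z)>t}\mathbb 1_{\omega(z')>t}\,dt$ with respect to two independent proposals. Rejections add a nonnegative measure on the diagonal.

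Let $\phi_i^2$ be the density after move $i$, so that $\phi_i^2=\Pi_i\phi_{i-1}^2$. Let $I_i$ be the decrease of entropy in this move. Integrate the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ with $x=\phi_{i-1}^2(z')$ and $y=\phi_i^2(z)$. With $\psi=\phi_{i-1}-\phi_i$, this gives
$$I_i\ge\iint\big(\phi_{i-1}(z')-\phi_i(z)\big)^2\pi(dz)\Pi_i(z,dz')=\mathcal E_i(\phi_{i-1})+\mathcal E_i(\phi_i)+\langle\psi,\Pi_i\psi\rangle .$$
All three terms are nonnegative. Hence $\mathcal E_i(\phi_i)\le I_i$ and $\|\psi\|^2=\mathcal E_i(\psi)+\langle\psi,\Pi_i\psi\rangle\le2I_i$. Finally,
$$\mathcal E_i(\sqrt{D'})\le2\mathcal E_i(\phi_i)+2\|\sqrt{D'}-\phi_i\|^2\le C\sum_{i'}I_{i'},$$
and we sum over $i$. ∎

### B.5. Averaging

Let $F(s,z)$ be either a coordinate of $S(z)-\bar S(\theta)$, or one of the functions $S_{kl}(z)/\alpha_k^l-g_{kl}(\theta)$, where $\theta=\hat\theta(s)$. In both cases $\pi_\theta(F)=0$. For $\iota=1,2$, define the compact convex sets
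$$\mathcal S_q(\iota)=\{s\in\mathcal S:\ \operatorname{tr}\Sigma\le\iota\rho,\ \ \min u_{kl}\ge q^{-2}/\iota,\ \ \alpha_{\min}^r\ge q^{\delta-1}/\iota\}.$$

Cut stage $q$ into consecutive *blocks* of length $B=\lceil q^{1-\delta/2}\rceil$, the last one possibly shorter. A block $\mathcal B$ is *regular* if it contains no reprojection and if, for each $t\in\mathcal B$, we have $s_t\in\mathcal S_q(1)$ and $|\beta_t|,|\beta_{t+1}|\le\log^2q$. Put
$$M_{\mathcal B}=\frac qB\sum_{t\in\mathcal B}\Delta_tF(s_t,z_{t+1}),\qquad\epsilon=\frac\delta{10}.$$

**Lemma 8.** For large $q$ and every block of stage $q$, the conditional mean of $|M_{\mathcal B}|\mathbb 1_{\{\mathcal B\text{ regular}\}}$ given the past of the block is at most $q^{-2\epsilon}$.

*Proof.* Let $(s,z)$ be the state at the start of the block. We may assume $s\in\mathcal S_q(1)$ and $|\beta|\le\log^2q$.

*Step (a): a smoothed copy.* Let $\zeta=q^{-10}$. Replace $s$ by $(1-\zeta)s+\zeta s^*$, where $s^*$ is uniform in a fixed ball contained in $\mathcal S_q(1)$ for all large $q$. Independently, replace each $\beta_i$ by $(1-\zeta)\beta_i+\zeta\beta_i^*$, where $\beta_i^*$ is uniform in a fixed ball inside the chamber of $\beta_i$. Keep the classes. The new state has a density bounded by $q^C$. Run a copy of the algorithm from it, without reprojection.

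We couple the copy with the true run, for as long as the latter satisfies the regularity conditions. We maintain equal classes, equal chambers, $|\beta-\tilde\beta|\le\zeta q$ and $|s-\tilde s|\le\zeta q^2$. At each move, couple the proposed values maximally and use the same uniform variable for acceptance. The coupling can fail in three ways.

* The proposed values differ. For a Gaussian proposal this has probability at most $C(|\beta-\tilde\beta|+|s-\tilde s|(1+|\beta|))$, and $\mathbb E|\beta|\le C\log^2q$ within a sweep. For a class proposal it has probability at most $C\zeta q^4$.
* The same coordinate value is proposed, but the two proposed vectors lie in different chambers. A wall parallel to that coordinate axis cannot separate them. Each other wall does so only for values in an interval of length $C\zeta q$, and the proposal density is bounded.
* The acceptance decisions differ. This has probability at most $C\zeta q^4$, because all $u_{kl}\ge q^{-2}$.

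Without failure, $|\beta-\tilde\beta|$ does not increase, and Step 2 preserves the bound on $|s-\tilde s|$. Over the block, the coupling fails with probability at most $C\zeta q^5$.

Let $F^\circ$ be $F\mathbb 1_{|\beta|\le2\log^2q}$ minus its mean under $\pi_\theta$. On $\mathcal S_q(2)$,
$$|F^\circ|\le CW\log^4q,\qquad W\le Cq^{1-\delta}.\tag{B.5}$$
By the Gaussian tails, $|F^\circ-F|\le1/q$ when $|\beta|\le2\log^2q$.

Attach to the copy a variable $M$, initially independent and uniform on $[0,1/q]$. After the sweep of iteration $t$, add $q\Delta_tF^\circ/B$ to $M$. Then stop the copy if $|\beta|>2\log^2q$ or if Step 2 would take it out of $\mathcal S_q(2)$. We always have $|M|\le q^2$.

If the block is regular, then $|M_{\mathcal B}|\le q^2$. If moreover the coupling does not fail, the final value of $M$ satisfies $|M_{\rm end}-M_{\mathcal B}|\le C/q$. It thus suffices to prove
$$\mathbb E|M_{\rm end}|\le Cq^{-\delta/4}\log^8q.\tag{B.6}$$

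*Step (b): entropy.* For $s\in\mathcal S_q(2)$ and $|M|\le q^2$, consider the measure
$$\nu_t(ds,dM,dz)=\exp L\big(\hat\theta(s),S(z)+\eta_t\mathbf e\big)\,ds\,dM\,dz .$$
Its mass is at most $Z=Cq^2$, and its conditional law given $(s,M)$ is $\pi_{\hat\theta(s)}$. Let $D_t$ and $D_t'$ be the $\nu_t$-densities of the law of the unstopped copy before and after the sweep of iteration $t$. They are bounded and have mass at most 1. Put
$$H_t=\int D_t\log D_t\,d\nu_t,\qquad I_t=H_t-\int D_t'\log D_t'\,d\nu_t\ \ge0.$$

Suppose that a mass $k_t$ is stopped at iteration $t$. By Jensen's inequality, removing it raises the entropy by at most $k_t\log(Z/k_t)$.

On the remaining part, for fixed $z$, the update of $(s,M)$ is injective and has Jacobian $(1-\Delta_t)^{\dim\mathcal S}$. The key point is that *the reference density does not decrease along this update*. Indeed, let $S'=S(z)+\eta_t\mathbf e$ and $s'=(1-\Delta_t)s+\Delta_tS'$, and let $\theta=\hat\theta(s)$, $\theta'=\hat\theta(s')$. We have $L(\theta',s')\ge L(\theta,s')$ and $L(\theta',s)\le L(\theta,s)$. Since $L$ is affine in the statistic, $L(\theta',S')\ge L(\theta,S')$. Replacing $\eta_t$ by $\eta_{t+1}\le\eta_t$ can only increase the left side, since $\log\alpha_k^l\le0$. The change of variables now gives
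$$H_{t+1}\le H_t-I_t+k_t\log(Z/k_t)+C\Delta_t .$$

The initial entropy is at most $C\log^4q$, because $-L\le C\log^4q$ on the initial support. The final entropy is at least $-1-\log Z$. Since $\sum k_t\le1$, we have $\sum k_t\log(Z/k_t)\le1+\log(ZB)$. It follows that $\sum_tI_t\le C\log^4q$. With $X_t=q^{1-\delta}I_t$, this reads
$$\frac1B\sum_tX_t\le Cq^{-\delta/2}\log^4q.\tag{B.7}$$

*Step (c): from entropy to averages.* Fix $(s,M)$, and let $\phi=\sqrt{D_t'(s,M,\cdot)}$ and $\psi=\phi-\pi\phi$. Since $\pi(F^\circ)=0$ and $\pi(W)\le C$,
$$|\pi(F^\circ\phi^2)|\le C\log^4q\,\Big(\pi(W\psi^2)+\pi(\phi)\sqrt{\pi(W\psi^2)}\Big),\qquad\pi(W\phi^2)\le2\pi(W\psi^2)+C\pi(\phi^2).$$
Integrate against the $(s,M)$-marginal of $\nu_t$. By Lemmas 6 and 7, the integral of $\pi(W\psi^2)$ is at most $CX_t$. That of $\pi(\phi^2)$ is at most 1. By Cauchy–Schwarz and (B.5), for every function $\chi$ bounded by 1,
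$$\Big|\int\chi(M)F^\circ D_t'\,d\nu_t\Big|\le C(X_t+\sqrt{X_t})\log^4q,\qquad\int(F^\circ)^2D_t'\,d\nu_t\le Cq^{1-\delta}(1+X_t)\log^8q .$$

Apply Taylor's formula at each iteration to $\sqrt{M^2+q^{-\delta/2}}$. Its first two derivatives are bounded by 1 and $q^{\delta/4}$. We obtain
$$\mathbb E|M_{\rm end}|\le2q^{-\delta/4}+\frac{C\log^4q}B\sum_t(X_t+\sqrt{X_t})+\frac{Cq^{1-3\delta/4}\log^8q}{B^2}\sum_t(1+X_t).$$
With (B.7), this proves (B.6). ∎

**Lemma 9.** Almost surely, the following holds for all large $m$ and all $m'>m$ with $\sum_{m\le t<m'}\Delta_t\le2$. If the iterations $t\in[m,m')$ contain no reprojection and satisfy $\operatorname{tr}\Sigma_t\le\rho$, then
$$\Big|\sum_{m\le t<m'}\Delta_t\big(S(z_{t+1})-\bar S(\theta_t)\big)\Big|\le\Delta_m^{\epsilon/2},\tag{B.8}$$
$$\sum_{m\le t<m'}\Delta_t\Big(\frac{S_{kl}(z_{t+1})}{\alpha_{k,t}^l}-g_{kl}(\theta_t)\Big)\ge-\Delta_m^{\epsilon/2}\quad\text{for all }k,l.\tag{B.9}$$

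*Proof.* Fix one of the finitely many functions $F$. Call a block *bad* if it is regular and $|M_{\mathcal B}|>q^{-\epsilon}$. By Lemma 8, this has conditional probability at most $q^{-\epsilon}$. Let $J=\lceil4q/B\rceil\asymp q^{5\epsilon}$. By Azuma's inequality, a given run of at most $J$ consecutive blocks contains more than $2Jq^{-\epsilon}$ bad ones with probability at most $\exp(-cq^{3\epsilon})$. Stage $q$ has polynomially many such runs. By Borel–Cantelli, almost surely this happens in no stage with large $q$.

The interval $[m,m')$ has at most $4q$ iterations in stage $q$. It thus contains at most $J$ blocks of that stage, and parts of at most two others. By Lemmas 3 and 5, the blocks that it contains are regular. Those that are not bad contribute at most $Cq^{-\epsilon}$ in absolute value to $\sum\Delta_tF$. The steps of the remaining iterations sum to at most $Cq^{-\epsilon}$. On these iterations, $|F|\le C\log^4q$ in the case of (B.8), and $F\ge-C_0$ in the case of (B.9). Summing over the dyadic $q>1/(2\Delta_m)$ gives both bounds. ∎

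### B.6. Stability

We now fix a trajectory on which Lemmas 3, 5 and 9 hold. Given a large $m_0$, let $m_{j+1}$ be the first index with $\sum_{m_j\le t<m_{j+1}}\Delta_t\ge1$. We call $[m_j,m_{j+1}]$ the $j$th *window*.

Suppose that between $m_0$ and some $T\le\infty$ there is no reprojection and $\operatorname{tr}\Sigma_t\le\rho$. For $m_1\le t\le T$, apply (B.8) to an interval ending at $t$ whose steps sum to between 1 and 2. Since $g_l\ge c$, we get $u_{l,t}\ge e^{-3}c/2$. These $s_t$ therefore lie in a compact subset of $\mathcal S$ that depends only on $\rho$.

For $j\ge1$, let $\bar s_j$ solve $\dot s=h(s)$ from $s_{m_j}$. By (B.8) and Gronwall's lemma, for $t\le T$ in the $j$th window,
$$\Big|s_t-\bar s_j\Big(\sum_{m_j\le i<t}\Delta_i\Big)\Big|\le e_j:=C\Delta_{m_j}^{\epsilon'}.\tag{B.10}$$
Here $\epsilon'=\epsilon/2$ in regime (A), and $\epsilon'=\min(\epsilon/2,b)$ in regime (B).

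**Claim.** For each $\rho_1$ there is $\rho$ with the following property. If $m_0$ is large, $\operatorname{tr}\Sigma_{m_0}\le\rho_1$ and the current threshold exceeds $\rho$, then no further reprojection occurs and $\operatorname{tr}\Sigma_t\le\rho$ for all $t\ge m_0$.

To prove it, set $\rho'=(\rho_1+2)e^{2C_0}$. By Theorem 1 and (B.1), we can choose $w_0$ larger than all stationary values of $-\mathfrak l$ and larger than $\sup\{w:\operatorname{tr}\Sigma\le\rho'\}$. Let $\rho=2+\sup\{\operatorname{tr}\Sigma:w\le w_0+2\}$. Let $T$ be the first index after $m_0$ with $\operatorname{tr}\Sigma_T>\rho-1$. By Lemma 5, each iteration before $T$ raises the trace by at most $C\Delta_t\log^2t\le1$. So up to $T$ there is no reprojection and the trace is at most $\rho$.

In the initial window, (B.1), (B.8) and Gronwall's lemma give $\operatorname{tr}\Sigma_t\le\rho'$. Hence $T>m_1$ and $w(s_{m_1})\le w_0$. By Lemma 2, $w$ is nonincreasing along the flow. On our compact set, it decreases at a rate bounded below while $w_0\le w\le w_0+1$. By (B.10) and induction, $w(s_{m_j})\le w_0+1$ and $w(s_t)\le w_0+2$ up to $T$. If $T$ were finite, we would have $\operatorname{tr}\Sigma_T\le\rho-2$, a contradiction. The claim is proved.

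Taking $\rho_1=\operatorname{tr}\Sigma_0$ excludes infinitely many reprojections. The last threshold then bounds the trace, and the lower bound on $u_l$ gives statement 1. Without Step 3, the claim gives the same conclusion whenever $\liminf\operatorname{tr}\Sigma_m<\infty$. In both cases (B.10) holds for all $j\ge1$, once $m_0$ is large.

### B.7. Convergence

**The posterior values.** By (B.10), $w(s_{m_{j+1}})\le w(s_{m_j})+o(1)$. If $w(s_{m_j})$ lies in a fixed compact interval free of stationary values, then $w(s_{m_{j+1}})<w(s_{m_j})$ for large $j$. So the sequence cannot cross such an interval upwards infinitely often. As there are finitely many stationary values, it converges to some $w_*$. By (B.10) and monotonicity along the flow, $w(s_t)\to w_*$.

**The length of the trajectory.** We use the Łojasiewicz gradient inequality for analytic functions, in the form recalled in [8, Section 2]. By (A.1), it provides $\vartheta\in(0,1)$ such that $G\ge c|w-w_*|^{1-\vartheta}$ on our compact set, when $|w-w_*|$ is small. Put $\Psi=\operatorname{sign}(w-w_*)|w-w_*|^\vartheta$.

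By Lemma 2, $-\dot\Psi\ge cG\ge c|\dot\theta|$ along the flow wherever $w\ne w_*$. On a time interval where $w=w_*$, we have $\dot\theta=0$. Since $\Psi$ is $\vartheta$-Hölder, the length $\lambda_j$ of the curve $\hat\theta(\bar s_j)$ over the $j$th window satisfies, for large $j$,
$$\lambda_j\le C\big(\Psi(s_{m_j})-\Psi(s_{m_{j+1}})\big)+Ce_j^\vartheta .$$
Summing, we obtain
$$\max_{m_J\le t\le m_{J'}}|\theta_t-\theta_{m_J}|\le C\sup_{j\ge J}|\Psi(s_{m_j})|+C\sum_{J\le j<J'}e_j^\vartheta.\tag{B.11}$$
If $\Delta_m=O(P_m^\gamma)$, then $e_j$ decays geometrically, and $(\theta_m)$ is a Cauchy sequence.

In all cases $\lambda_j\to0$. Along the flow, the derivative of $h(s)$ is $-h(s)$ plus the derivative of $\bar S(\theta)$. Hence
$$|h(s_{m_{j+1}})|\le e^{-1}|h(s_{m_j})|+C(\lambda_j+e_j).$$
It follows that $h(s_{m_j})\to0$, and then $h(s_t)\to0$ by (B.10). Every limit point of $(\theta_t)$ is thus stationary, and $u_{l,t}-g_l(\theta_t)\to0$.

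**The KKT inequalities.** Let $\theta^*$ be a limit point. By (B.11), $\theta_{m_J}\to\theta^*$ along a subsequence. Fix $A>0$ and put $J'=J+\lceil A\log(1/\Delta_{m_J})\rceil$. Since $e_j$ is nonincreasing, the right side of (B.11) tends to zero. So $\theta_t\to\theta^*$ and $u_{l,t}\to g_l(\theta^*)$, uniformly for $m_J\le t\le m_{J'}$.

Lemma 3 and the lower bound on $u_l$ give $\Delta_t/u_{kl,t}\to0$. Hence, uniformly on these intervals,
$$\log\frac{u_{kl,t+1}}{u_{kl,t}}\ge\log\Big(1+\Delta_t\Big(\frac{S_{kl}(z_{t+1})}{u_{kl,t}}-1\Big)\Big)=\Delta_t\Big[(1+o(1))\frac{S_{kl}(z_{t+1})}{\alpha_{k,t}^l\,g_l(\theta^*)}-1+o(1)\Big].\tag{B.12}$$

Suppose that $g_{kl}(\theta^*)/g_l(\theta^*)=1+2\gamma'$ with $\gamma'>0$. By (B.9) and $S_{kl}\ge0$, $\log u_{kl}$ gains at least $\gamma'$ in each of the $J'-J$ windows. By Lemma 3, it starts above $-2\log(1/\Delta_{m_J})$. With $A=3/\gamma'$, this contradicts $u_{kl}\le nN+1$. So $\theta^*\in\Theta_{\rm KKT}$, and statements 2 and 3 are proved.

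**The decay exponents.** In regime (A), $\Delta_m\le C\exp(-\sum_{t<m}\Delta_t)$. The steps of stage $q$ therefore sum to at most $C\log q$, and the stage has at most $1+C(q/B)\log q$ blocks. By Lemma 8, the sum of $(B/q)|M_{\mathcal B}|$ over all regular blocks is almost surely finite. All late blocks are regular when $\rho$ is large enough.

Take $F=S_{kl}/\alpha_k^l-g_{kl}$. Since $F\ge-C_0$, the partial sums of $\Delta_tF$ within a block are bounded in absolute value by $(|M_{\mathcal B}|+C_0)B/q$. So $\sum_t\Delta_tF(s_t,z_{t+1})$ converges.

In regime (A), (B.12) is an equality, valid for all large $t$ with $\theta^*=\theta_\infty$. Summing it gives
$$\log u_{kl,m}=\Big(\frac{g_{kl}(\theta_\infty)}{g_l(\theta_\infty)}-1+o(1)\Big)\sum_{t<m}\Delta_t .$$
Since $\log P_m\sim-\sum_{t<m}\Delta_t$ and $\log u_{l,m}$ is bounded, statement 4 follows. ∎

## C. Proof of Theorem 3

At iteration 0, with positive probability, class 1 is proposed and accepted at every voxel. After that, it suffices that all class proposals equal 1.

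Consider the process in which these proposals are forced. Let $V_{l,m}\le nN$ be the number of voxels in cell $l$ during the class moves of iteration $m$. The conditional probability that the true algorithm only makes such proposals is the expectation, under the forced process, of
$$\prod_{m\ge1}\prod_l(\alpha_{1,m}^l)^{V_{l,m}}.\tag{C.1}$$

Identity (B.2) holds whenever $\eta_m=0$, and Step 3 does not affect it. In the forced process, $U_{kl}$ is constant for $k\ge2$, so $\alpha_{1,m}^l\ge\alpha_{1,0}^l>0$. We also have $\omega_m\ge c(m+1)^\gamma$. At the $i$th iteration in which cell $l$ is occupied, it follows that $U_l\ge ci^{1+\gamma}$, and hence $1-\alpha_1^l\le Ci^{-1-\gamma}$. These bounds are summable and do not depend on the deformations. So (C.1) exceeds a positive constant, which proves the first assertion.

On this event, $\tau_1$ tends to the moment vector of all the voxels, and $\tau_k\to0$ for $k\ge2$. By Lemma 1, the parameters of $f_1$ tend to those of $f^*$, and the parameters of the other classes tend to those of $f^0$.

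Assume (4.2), and suppose that a KKT point $\theta$ has these limiting means and variances. For $k\ge2$,
$$0=\frac{\partial\mathfrak l}{\partial\mu_k}=\sigma_0^{-2}\sum_{i,j}\pi_\theta(c_i^j=k)\,(y_i^j-m_\mu).$$
All $y_i^j-m_\mu$ are positive and every cell has positive probability, so $\alpha_k^l=0$ for all $l$. By (3.1) and (4.2),
$$\sum_lg_{2l}=\sum_{i,j}\frac{f^0(y_i^j)}{f^*(y_i^j)}>nN=\sum_lg_l,$$
which contradicts the KKT inequalities.

Since $\Theta_{\rm KKT}$ is compact, the means and variances of $\theta_m$ eventually stay at a positive distance from those of all KKT points. They are uniformly continuous functions of $\tau$, and $\hat\theta(\mathcal L)\subset\Theta_{\rm KKT}$. So $s_m$ also stays at a positive distance from $\mathcal L$.

It remains to exhibit data satisfying (4.2). Take all gray levels above $m_\mu$, with one level $y$ in $(m_\mu,m_\mu+\sigma_0)$ and another very large. The variance $\sigma_*^2$ of $f^*$ is at least $\sum_{i,j}(y_i^j-\bar y)^2/(nN+a_p)$, where $\bar y$ is the mean gray level, whatever $\sigma_\mu$ is. Hence
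$$\frac{f^0(y)}{f^*(y)}\ge e^{-1/2}\frac{\sigma_*}{\sigma_0}>nN$$
when the second level is large enough. Then (H1) holds for all large $\sigma_\mu$, and all these conditions are open in the data. ∎
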